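# On Sparse PCA and the Sharp Cheeger Inequality for Positive Semidefinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular graph with Sparse PCA value $\rho$ has a small set of expansion at most $\sqrt{1-\rho^2}$. This form of Cheeger's inequality is tight for general graphs. Is it still tight when the graph is a legitimate covariance matrix, that is, positive semidefinite (PSD)? We show that it is not, and find the exact replacement. We prove:

1. the bound $\inf_{u>0}(\coth u-\rho/u)$ for PSD graphs, which raises the constant in Cheeger's inequality from $1/2$ to $3/4$;
2. a sequence of bounds, depending on the least eigenvalue, that interpolate between the general case and the PSD case;
3. the bound $\operatorname{erf}\sqrt{t\lambda}$ for the time-$t$ heat kernel of a graph with local spectral gap $\lambda$; and
4. that each of these curves is optimal at every point.

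## 1 Introduction

Sparse PCA asks for a unit vector with few nonzero entries that maximizes a PSD quadratic form. Chan, Papailiopoulos and Rubinstein [4] proved that, under the Small-Set Expansion Hypothesis, it has no constant-factor approximation. Their reduction first makes a graph PSD by powering its lazy random walk. It then compares the Sparse PCA value with the expansion of small sets, using a local Cheeger inequality. That inequality holds for all graphs, so the second step takes no advantage of the first.

Throughout, a *graph* is a symmetric nonnegative $n\times n$ matrix $G$ with row sums $1$; loops are allowed. Its Laplacian is $L=I-G$, and its second largest and least eigenvalues are $\lambda_2(G)$ and $\lambda_{\min}(G)$. The expansion of a nonempty set $S$ is $\Phi_G(S)=\mathbf 1_S^\top L\mathbf 1_S/|S|$. For $\delta\ge 1/n$, let

$$
\mathrm{Val}_G(\delta)=\max_{\|x\|_2=1,\ \|x\|_0\le\delta n}x^\top Gx,\qquad
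\Phi_G(\delta)=\min_{0<|S|\le\delta n}\Phi_G(S),\qquad
\Psi_G=\min_{0<|S|<n}\frac{\Phi_G(S)}{1-|S|/n}.
$$

These are the Sparse PCA value, the expansion profile and the normalized cut value. With $\rho=\mathrm{Val}_G(\delta)$, the inequalities used in [4] are

$$
1-\rho\ \le\ \Phi_G(\delta)\ \le\ \sqrt{1-\rho^2}.
$$

Which pairs $(\rho,\Phi_G(\delta))$ actually occur when $G$ is PSD? How close to PSD must a graph be before the upper bound improves? What happens for heat kernels, from which [4] build their SDP gap?

The first answer is given by the function

$$
F(\rho)=\inf_{u>0}\Big(\coth u-\frac{\rho}{u}\Big),\qquad 0\le\rho\le1 .
$$

For $0<\rho<1$ the infimum is attained where $(u/\sinh u)^2=\rho$. Since $\coth u\le 1/u+u/3$, we have $F(\rho)\le\sqrt{4(1-\rho)/3}$, with asymptotic equality as $\rho\to1$. As $\rho\to0$ we have $1-F(\rho)\sim2\rho/\ln(1/\rho)$. Our results are as follows.

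1. Every PSD graph satisfies $\Phi_G(\delta)\le F(\mathrm{Val}_G(\delta))$ and $\Psi_G\le F(\lambda_2(G))$. In particular,
$$1-\lambda_2(G)\ \ge\ \tfrac34\,\Psi_G^2\ \ge\ \tfrac34\,\Phi_G(1/2)^2 .$$
If $\Phi_G(\delta)\ge1-\eta$, then $\mathrm{Val}_G(\delta)\le(\frac12+o(1))\,\eta\ln(1/\eta)$ as $\eta\to0$. The soundness bound in [4] is about $\sqrt{2\eta}$.
2. For each integer $N\ge2$, the condition $\lambda_{\min}(G)\ge-\rho/(N-1)$ gives $\Phi_G(\delta)\le F_N(\rho)$ for an explicit function $F_N$. The case $N=2$ is the classical curve, and the limit $N\to\infty$ is $F$.
3. For every graph, the heat kernel $e^{-tL}$ has expansion profile at most $\operatorname{erf}\sqrt{t(1-\mathrm{Val}_G(\delta))}$.
4. All these curves are optimal. For PSD graphs, the closure of the set of pairs $(\mathrm{Val}_G(\delta),\Phi_G(\delta))$ is exactly
$$\{(\rho,\varphi):\ 0\le\rho\le1,\ \ 1-\rho\le\varphi\le F(\rho)\}.$$
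The same is true of the pairs $(\lambda_2(G),\Psi_G)$.

Each upper bound is achieved by a sweep cut of the relevant vector. The proofs also apply to finite reversible Markov chains, with sizes and inner products weighted by the stationary distribution. The first result therefore covers Glauber dynamics and other heat-bath chains, which are always PSD [6].

### 1.1 Discussion of techniques

**Using positivity.** A PSD form is convex, so replacing a vector by an unbiased random rounding of itself cannot decrease its expected value. We round to a randomly shifted geometric grid of ratio $e^{2u}$. This multiplies the expected squared norm by $u\coth u$, and it creates jumps that the Laplacian pays for in proportion to the expansion. Comparing the two effects gives $F$. Random rounding to powers of two was used by Bilu and Linial [2] in their converse to the expander mixing lemma. Our argument refines that idea to one with no loss.

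**Large sets.** The usual passage from small sets to $\lambda_2$ splits an eigenvector at its median, which can lose a factor of two in $\Psi_G$. We instead use the fact that centered indicators of nested sets, once rescaled, have orthogonal increments, just as ordinary indicators do. This is a discrete form of Doob's transformation of the Brownian bridge. One proof then handles both settings.

**Logarithmic spirals.** Replacing each entry $z$ of a vector by $z^{1+\mathrm is}$ preserves its norm. Averaging over a Cauchy-distributed $s$ reproduces the random sweep cut exactly. This Fourier representation of the kernel $\min(a,b)$ is known from machine learning [15]. Together with Jensen's inequality it gives the heat kernel bound. For the least eigenvalue we need another average over $s$, which we obtain by modifying an extremal function of Graham and Vaaler [7].

**Tight instances.** Trees are extremal for the classical inequality: their levels grow geometrically and each edge joins consecutive levels. Our instances also have geometric levels, but the number of levels crossed by an edge follows a tilted triangular law.

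### 1.2 Related work

**Cheeger inequalities.** The discrete inequality goes back to Dodziuk [5] and Alon [1]. The form $\sqrt{1-\rho^2}$, with equality on infinite regular trees, appears in Mohar [10]. The local version used in [4] is from Natarajan and Wu [12]. For normalized cuts of general reversible chains, Lawler and Sokal [9] proved $1-\lambda_2\ge\Psi^2/8$, and Montenegro [11] improved the constant to $1/4$.

**Discrepancy and maximal correlation.** Bounds of order $\eta\log(1/\eta)$ on an operator norm, in terms of its values on *pairs* of sets, are due to Bradley and Bryc [3] and to Bilu and Linial [2]. The closest result to ours is Peyre's sharp version [13]: if all pairs of events have correlation at most $\eta$, then the maximal correlation is at most $\eta(1+\ln(1/\eta))$.

For a PSD graph, Cauchy–Schwarz reduces pairs of sets to single sets, so Peyre's theorem bounds $\lambda_2$ with $\eta=1-\Psi_G$. This is the best earlier bound that we know for PSD graphs. It has the right order of magnitude, and our contribution is the exact curve. We gain a factor of $3/2$ in the spectral gap as $\Psi_G\to0$, and a factor of $2$ in $\lambda_2$ as $\Psi_G\to1$.

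**Random walks.** Kwok and Lau [8] and Raghavendra and Schramm [14] prove lower bounds on the expansion of graph powers. Our heat kernel bound goes in the other direction. For large $s=t(1-\mathrm{Val}_G(\delta))$, the classical inequality applied to $e^{-tL}$ gives a small set with return probability about $e^{-2s}/2$. The discrepancy bounds give order $e^{-s}/s$. We show that the optimal value is $\operatorname{erfc}\sqrt s\sim e^{-s}/\sqrt{\pi s}$.

### 1.3 Organization

Section 2 treats PSD graphs, Section 3 treats graphs with a bounded least eigenvalue, and Section 4 treats heat kernels. Section 5 constructs the matching instances. For comparison, Section 6 determines the best constant for normalized cuts when no positivity is assumed.

## 2 The Cheeger inequality for PSD graphs

**Theorem 2.1.** *Every PSD graph $G$ satisfies $\Phi_G(\delta)\le F(\mathrm{Val}_G(\delta))$ and $\Psi_G\le F(\lambda_2(G))$.*

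We first isolate the structure that the two inequalities share, and then analyze one rounding procedure for it.

### 2.1 Ladders

Fix a symmetric matrix $L$. A *ladder* for a vector $x$ is a representation

$$x=\sum_{j=1}^m z_jb_j,\qquad z_1\ge\dots\ge z_m>0,$$

in which the $b_j$ are nonzero and mutually orthogonal, and the partial sums $f_j=b_1+\dots+b_j$ satisfy $f_j^\top Lf_l\ge0$ for all $j,l$. We call the $f_j$ the *rungs*, and set $z_{m+1}=0$. For every function $g$ with $g(0)=0$, summation by parts gives

$$
\sum_j g(z_j)b_j=\sum_j\big(g(z_j)-g(z_{j+1})\big)f_j,
\qquad
\sum_j(z_j^2-z_{j+1}^2)\|f_j\|^2=\|x\|^2. \tag{1}
$$

**Lemma 2.2.**

*(a) Let $L=I-A$, where $A$ is symmetric with absolute row sums at most $1$. Every $x\ne0$ has a ladder with $\|x\|_0$ rungs, in which $f_j\in\{0,\pm1\}^n$ records the signs of the $j$ entries of $x$ of largest magnitude.*

*(b) Let $L$ be the Laplacian of a graph $G$. Every nonzero $x\perp\mathbf 1$ has a ladder whose rungs are multiples of vectors $\mathbf 1_S-\frac{|S|}{n}\mathbf 1$ with $0<|S|<n$. Such a rung $f$ satisfies $f^\top Lf/\|f\|^2=\Phi_G(S)/(1-|S|/n)$.*

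*Proof.* (a) Let the $z_j$ be the sorted magnitudes of the nonzero entries, and let the $b_j$ be the corresponding signed basis vectors. For $j\le l$,

$$f_j^\top Af_l\le\|f_j\|_1\|Af_l\|_\infty\le j=f_j^\top f_l .$$

(b) Order the vertices so that $x_1\ge\dots\ge x_n$. For $1\le j<n$ put

$$S_j=\{1,\dots,j\},\qquad p_j=j/n,\qquad f_j=\frac{\mathbf 1_{S_j}-p_j\mathbf 1}{1-p_j},$$

and put $f_0=0$. For $1\le j\le l$ we have $f_j^\top f_l=np_j/(1-p_j)$, which does not depend on $l$. Hence the vectors $b_j=f_j-f_{j-1}$ are orthogonal. Next,

$$x=\sum_{j<n}(x_j-x_{j+1})(1-p_j)f_j ,$$

because the two sides differ by a constant vector and both are orthogonal to $\mathbf 1$. So $x=\sum_j z_jb_j$ with $z_j=\sum_{l\ge j}(x_l-x_{l+1})(1-p_l)$. This sequence is nonnegative and nonincreasing, and we discard its zero terms.

For $j\le l$, the number $\mathbf 1_{S_j}^\top L\mathbf 1_{S_l}$ is the weight of the edges from $S_j$ to the complement of $S_l$. Since $L\mathbf 1=0$, this gives $f_j^\top Lf_l\ge0$. The last claim follows from $\|\mathbf 1_S-\frac{|S|}n\mathbf 1\|^2=|S|(1-|S|/n)$. ∎

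### 2.2 Rounding to a geometric grid

**Lemma 2.3.** *Suppose that $A=I-L$ is PSD and that the unit vector $x$ has a ladder. Let $\varphi=\min_j f_j^\top Lf_j/\|f_j\|^2$. Then for every $u>0$,*

$$x^\top Ax\le u\coth u-u\varphi .$$

*Proof.* Choose $U$ uniformly in $[0,1)$. Define thresholds $\theta_l=e^{2u(l+U)}$ for $l\in\mathbb Z$, and the nondecreasing function

$$g(z)=\sum_{l:\ \theta_l\le z}2u\,\theta_l .$$

For every nonnegative measurable $h$ we have $\mathbb E\sum_l h(\theta_l)=\int_0^\infty h(\theta)\frac{d\theta}{2u\theta}$. Hence $\mathbb E\,g(z)=z$, and for $z\ge z'\ge0$,

$$
\mathbb E\,\big(g(z)-g(z')\big)^2\ \ge\ \mathbb E\sum_{z'<\theta_l\le z}4u^2\theta_l^2\ =\ u\,(z^2-z'^2). \tag{2}
$$

For $z>0$, the largest threshold not exceeding $z$ is $ze^{-2uU'}$, with $U'$ uniform in $[0,1)$. Summing the geometric series gives $g(z)=2uze^{-2uU'}/(1-e^{-2u})$. Therefore

$$
\mathbb E\,g(z)^2=\frac{4u^2z^2}{(1-e^{-2u})^2}\cdot\frac{1-e^{-4u}}{4u}=z^2\,u\coth u .
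$$

Let $y=\sum_jg(z_j)b_j$. Then $\mathbb Ey=x$ and $\mathbb E\|y\|^2=u\coth u$. By (1), $y=\sum_jd_jf_j$ with $d_j=g(z_j)-g(z_{j+1})\ge0$. All cross terms in $y^\top Ly$ are nonnegative, so (2) and (1) give

$$
\mathbb E\,y^\top Ly\ \ge\ \sum_j\mathbb E[d_j^2]\,f_j^\top Lf_j\ \ge\ u\varphi\sum_j(z_j^2-z_{j+1}^2)\|f_j\|^2\ =\ u\varphi .
$$

Since $A$ is PSD, its quadratic form is convex. We conclude that

$$x^\top Ax\le\mathbb E\,y^\top Ay=\mathbb E\|y\|^2-\mathbb E\,y^\top Ly\le u\coth u-u\varphi.\qquad∎$$

### 2.3 Completing the proof

Dividing by $u$ and taking the infimum, Lemma 2.3 says that $\varphi\le F(x^\top Ax)$.

For the first inequality of Theorem 2.1, let $x$ attain $\mathrm{Val}_G(\delta)$. We may take $x\ge0$, because $G$ is entrywise nonnegative. The rungs from Lemma 2.2(a) are then indicators of sets of size at most $\delta n$, so $\varphi\ge\Phi_G(\delta)$.

For the second inequality, let $x\perp\mathbf 1$ be a unit eigenvector for $\lambda_2(G)$. The ladder from Lemma 2.2(b) has $\varphi\ge\Psi_G$. ∎

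Lemma 2.2(a) allows entries of either sign. So we also obtain a guarantee for sparse components whose nonzero loadings have equal magnitude.

**Corollary 2.4.** *Let $A$ be any PSD matrix, scaled to have absolute row sums at most $1$. From a $k$-sparse unit vector $x$ one can compute, in polynomial time, a nonzero $k$-sparse $f\in\{0,\pm1\}^n$ with $f^\top Af/\|f\|^2\ge1-F(x^\top Ax)$.*

## 3 Graphs with a bounded least eigenvalue

For an integer $N\ge2$ and $0<\rho<1$, put $\beta=\rho/(N-1)$ and

$$F_N(\rho)=\inf_{w>0}\big((1+\beta)\coth Nw-\beta\coth w\big).$$

**Theorem 3.1.** *If a graph $G$ has $\mathrm{Val}_G(\delta)\ge\rho$ and $\lambda_{\min}(G)\ge-\rho/(N-1)$, then $\Phi_G(\delta)\le F_N(\rho)$.*

We record some properties of $F_N$. The ratio $\sinh Nw/\sinh w$ increases from $N$ to $\infty$. Differentiating, we find that the infimum is attained at the unique $w$ with

$$\beta\sinh^2Nw=(1+\beta)N\sinh^2w. \tag{3}$$

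This equation is a homeomorphism between $\rho\in(0,1)$ and $w\in(0,\infty)$.

For $N=2$ the expression being minimized is $\frac{1-\rho}2\coth w+\frac{1+\rho}2\tanh w$, so $F_2(\rho)=\sqrt{1-\rho^2}$. In general, $F_N(\rho)^2\sim\frac{4(N+1)}{3N}(1-\rho)$ as $\rho\to1$. The limiting Cheeger constants for $N=2,3,4,\dots$ are thus $\frac12,\frac9{16},\frac35,\dots$, increasing to $\frac34$.

Finally, write $u=Nw$. Since $\coth z-1/z$ is increasing, $\coth u-\coth w\ge-(N-1)/u$. Hence

$$F_N(\rho)\ge F(\rho). \tag{4}$$

Fixing $u$ and letting $N\to\infty$ then shows that $F_N(\rho)\to F(\rho)$. We do not determine the optimal bound when $\rho/|\lambda_{\min}|$ lies strictly between two positive integers.

#### A positive definite minorant

Let $c(w)=w\coth w$ and $\kappa(w)=c'(w)=\coth w-w/\sinh^2w$. We need two estimates, valid for $w>0$ and $y\ge0$:

$$
\kappa(w)\le\frac{2w}3,\qquad\qquad 0\le c(w+y)-c(w-y)\le2y\,\kappa(w). \tag{5}
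$$

Both follow from the expansion $c(w)=1+\sum_{m\ge1}2w^2/(w^2+\pi^2m^2)$. Differentiating it gives $\kappa(w)\le\sum_m4w/(\pi^2m^2)=2w/3$. The expansion also shows that $c$ is even and increasing on $[0,\infty)$, and that

$$c''(w)=2\cdot\frac{c(w)-1}{w^2}\cdot\Big(\frac w{\sinh w}\Big)^2$$

is even and decreasing on $[0,\infty)$. So $y\mapsto c(w+y)-c(w-y)$ is nonnegative and concave on $[0,\infty)$. It vanishes at $0$ with slope $2\kappa(w)$, which proves (5).

**Lemma 3.2.** *Let $w>0$, $v=2w$ and $\kappa=\kappa(w)$. There is an even continuous function $H:\mathbb R\to\mathbb R$, with $H(z)=O(z^{-2})$ at infinity, such that:*

*(a) $H(z)\le e^{-v|z|}$, with equality at the nonzero integers, and $H(0)=1-\kappa$;*

*(b) $H(z)=\int_{-1}^1\widehat H(\xi)e^{2\pi\mathrm i\xi z}\,d\xi$, where $\widehat H$ is continuous and nonnegative, $\widehat H(\pm1)=0$, and $\widehat H(0)=w/\sinh^2w$.*

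*Proof.* Define

$$
R(z)=\sum_{l\in\mathbb Z}e^{-v|l|}\Big(\frac1{(z-l)^2}-\frac{v\operatorname{sgn}l}{z-l}\Big),
\qquad
H(z)=\frac{\sin^2\pi z}{\pi^2}\Big(R(z)-\frac{\kappa}{z^2}\Big),
$$

and extend $H$ to the integers by continuity. Without the term $\kappa/z^2$, this is the Graham–Vaaler majorant of $e^{-v|z|}$ [7]. The values at the integers are as claimed.

(a) Let $b(s)=s/(e^s-1)=c(s/2)-s/2$, and suppose first that $0<z<1$. Expanding $b$ in a geometric series on each half-line gives

$$\int_{\mathbb R}b(s)e^{zs}\,ds=\sum_{l\in\mathbb Z}\frac1{(z-l)^2}=\frac{\pi^2}{\sin^2\pi z}.$$

The same expansion shows that the terms of $R(z)$ with $l\le0$ sum to $\int_0^\infty(y+b(v+y))e^{-zy}\,dy$. The terms with $l\ge1$ sum to

$$\int_0^\infty b(v+y)e^{zy}\,dy=\frac{\pi^2e^{-vz}}{\sin^2\pi z}-\int_0^\infty b(v-y)e^{-zy}\,dy .$$

Adding the two parts,

$$R(z)-\frac{\pi^2e^{-vz}}{\sin^2\pi z}=\int_0^\infty\big(c(w+y/2)-c(w-y/2)\big)e^{-zy}\,dy .$$

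Both sides are meromorphic on $\operatorname{Re}z>0$, so this holds for every non-integer $z>0$. By (5), the right side lies between $0$ and $\kappa/z^2$. Since $H$ is even, this proves both the inequality and the decay.

(b) We use the identities

$$
\frac{\sin^2\pi z}{\pi^2z^2}=\int_{-1}^1(1-|\xi|)e^{2\pi\mathrm i\xi z}\,d\xi,
\qquad
\frac{\sin^2\pi z}{\pi^2z}=\int_{-1}^1\frac{\operatorname{sgn}\xi}{2\pi\mathrm i}\,e^{2\pi\mathrm i\xi z}\,d\xi .
$$

Translating them by $l$ and summing the geometric series gives the representation in (b), with

$$
\widehat H(\xi)=\frac{(1-|\xi|)\sinh v+\frac v{2\pi}\sin2\pi|\xi|}{\cosh v-\cos2\pi\xi}-\kappa\,(1-|\xi|).
$$

Put $\theta=2\pi(1-|\xi|)$. Since $\kappa(\cosh v-1)=\sinh v-v$, this becomes

$$
\widehat H(\xi)=(1-|\xi|)\,\frac{v\big(1-\frac{\sin\theta}\theta\big)-\kappa(1-\cos\theta)}{\cosh v-\cos\theta}.
$$

The values at $0$ and $\pm1$ follow. By (5) we have $\kappa\le v/3$, so nonnegativity reduces to $\theta\ge3\sin\theta/(2+\cos\theta)$ for $\theta\ge0$. The difference of these two sides vanishes at $0$ and has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2\ge0$. ∎

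#### Testing the graph on spirals

*Proof of Theorem 3.1.* Fix $w>0$, and put $v=2w$ and $u=Nw$. By Poisson summation,

$$
h(\tau):=\sum_{m\in\mathbb Z}H(\tau/v+mN)=\sum_{|j|<N}\gamma_je^{\pi\mathrm ij\tau/u},
\qquad \gamma_j=\frac{\widehat H(j/N)}N\ge0 .
$$

Lemma 3.2 gives $\gamma_0=w/(N\sinh^2w)$ and $\sum_j\gamma_j=h(0)=\coth u-\kappa(w)$. It also gives

$$
h(\tau)\le e^{-|\tau|}+\sum_{m\ge1}\big(e^{-2um-\tau}+e^{-2um+\tau}\big)=e^{-|\tau|}+(\coth u-1)\cosh\tau. \tag{6}
$$

Let $x\ge0$ be a unit vector attaining $\mathrm{Val}_G(\delta)$. We bound in two ways the sum

$$Q=\sum_{p,q\in\operatorname{supp}x}G_{pq}\,x_px_q\,h\big(\ln(x_p/x_q)\big).$$

**Lower bound.** The frequency $j$ contributes $\gamma_j\,y^*Gy$, where $y$ is the complex unit vector with entries $x_p^{1+\pi\mathrm ij/u}$ on the support of $x$. This is at least $\gamma_0\rho$ for $j=0$, and at least $-\beta\gamma_j$ otherwise. Since $\rho+\beta=N\beta$,

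$$Q\ \ge\ N\beta\gamma_0-\beta h(0)\ =\ \beta(\coth w-\coth u).$$

**Upper bound.** By (6),

$$Q\le\sum_{p,q}G_{pq}\min(x_p^2,x_q^2)+(\coth u-1)\sum_{p,q}G_{pq}\frac{x_p^2+x_q^2}2 .$$

The second sum equals $1$. With $S_\theta=\{p:x_p^2>\theta\}$, the first sum equals

$$\int_0^\infty\mathbf 1_{S_\theta}^\top G\mathbf 1_{S_\theta}\,d\theta\le(1-\Phi_G(\delta))\int_0^\infty|S_\theta|\,d\theta=1-\Phi_G(\delta).$$

Thus $Q\le\coth u-\Phi_G(\delta)$. Together, the two bounds give $\Phi_G(\delta)\le(1+\beta)\coth Nw-\beta\coth w$. ∎

## 4 Heat kernels

For any graph $G$ and $t\ge0$, the heat kernel $A_t=e^{-tL}$ is a PSD graph.

**Theorem 4.1.** *For every graph $G$ and every $t\ge0$,*

$$\Phi_{A_t}(\delta)\le\operatorname{erf}\sqrt{t\,(1-\mathrm{Val}_G(\delta))},\qquad \Psi_{A_t}\le\operatorname{erf}\sqrt{t\,(1-\lambda_2(G))}.$$

We deduce this from a statement about convex functions of the Laplacian.

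**Lemma 4.2.** *Let $L$ be the Laplacian of a graph, and let $\psi:[0,\infty)\to[0,\infty)$ be convex and nonincreasing. Let $x$ be a unit vector with a ladder, and put $\lambda=x^\top Lx$. Then some rung $f$ satisfies*

$$\frac{f^\top\psi(L)f}{\|f\|^2}\ \ge\ \int_{\mathbb R}\frac{\psi\big(\lambda(1+s^2)\big)}{\pi(1+s^2)}\,ds .$$

*Proof.* Draw $s$ with density $1/(\pi(1+s^2))$, and consider the complex unit vector $y=\sum_jz_j^{1+\mathrm is}b_j$. Since $\mathbb E\,e^{\mathrm is\tau}=e^{-|\tau|}$,

$$\mathbb E\,yy^*=\sum_{j,l}\min(z_j^2,z_l^2)\,b_jb_l^\top=\sum_j(z_j^2-z_{j+1}^2)\,f_jf_j^\top .$$

By (1), the number $\mathbb E\,y^*\psi(L)y$ is therefore a convex combination of the quotients $f_j^\top\psi(L)f_j/\|f_j\|^2$. It remains to bound it from below.

Write $y=\sum_jd_jf_j$ as in (1). The derivative of $z\mapsto z^{1+\mathrm is}$ has modulus $\sqrt{1+s^2}$, so $|d_j|\le\sqrt{1+s^2}\,(z_j-z_{j+1})$. Because $f_j^\top Lf_l\ge0$,

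$$y^*Ly\le\sum_{j,l}|d_j||d_l|\,f_j^\top Lf_l\le(1+s^2)\,x^\top Lx .$$

Jensen's inequality in an eigenbasis of $L$ now gives $y^*\psi(L)y\ge\psi(y^*Ly)\ge\psi(\lambda(1+s^2))$. Taking expectations finishes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $\psi(z)=e^{-tz}$ to the two ladders of Section 2.3. The quotient of a rung is at most $1-\Phi_{A_t}(\delta)$ for the first ladder, and at most $1-\Psi_{A_t}$ for the second. Finally,

$$\int_{\mathbb R}\frac{e^{-a(1+s^2)}}{\pi(1+s^2)}\,ds=1-\operatorname{erf}\sqrt a ,$$

because both sides equal $1$ at $a=0$ and have derivative $-e^{-a}/\sqrt{\pi a}$ for $a>0$. ∎

With $\psi(z)=\max(1-z/2,0)^t$, Lemma 4.2 also applies to the $t$-step lazy walk used in the reduction of [4]. We do not claim that the resulting bound is optimal for a fixed number of steps.

## 5 Tight instances

**Theorem 5.1.** *Let $\varepsilon>0$ and $0<\rho<1$.*

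*(i) If $N\ge2$ and $0<\delta\le1-F_N(\rho)$, then some graph has $\mathrm{Val}_G(\delta)\ge\rho$, $\lambda_{\min}(G)\ge-\rho/(N-1)$ and $\Phi_G(\delta)\ge F_N(\rho)-\varepsilon$.*

*(ii) If $1-\rho\le\varphi\le F(\rho)$ and $0<\delta\le1-\varphi$, then some PSD graph has both $(\mathrm{Val}_G(\delta),\Phi_G(\delta))$ and $(\lambda_2(G),\Psi_G)$ within $\varepsilon$ of $(\rho,\varphi)$.*

*(iii) If $s>0$ and $0<\delta\le1-\operatorname{erf}\sqrt s$, then for some graph $G$ and some $t$, both $t(1-\mathrm{Val}_G(\delta))$ and $t(1-\lambda_2(G))$ are within $\varepsilon$ of $s$, while $\Phi_{A_t}(\delta)$ and $\Psi_{A_t}$ are at least $\operatorname{erf}\sqrt s-\varepsilon$.*

Testing on indicators and on centered indicators gives $\Phi_G(\delta)\ge1-\mathrm{Val}_G(\delta)$ and $\Psi_G\ge1-\lambda_2(G)$. Theorem 2.1 and part (ii) therefore determine the region stated in the introduction.

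#### From a core to a graph

A *core* is a symmetric nonnegative $m\times m$ matrix $B$ with row sums at most $1$. Its operator norm $\|B\|$ is its largest eigenvalue. Its *density* is

$$\operatorname{den}B=\max_{S\ne\emptyset}\ \mathbf 1_S^\top B\mathbf 1_S/|S| .$$

We send the missing weight of a core to a large clique. Let $r=\mathbf 1-B\mathbf 1$, let $J_K$ be the $K\times K$ all-ones matrix, and for $K\ge m$ put

$$
G_K=\begin{pmatrix}B&r\mathbf 1^\top/K\\ \mathbf 1r^\top/K&(1-\|r\|_1/K)\,J_K/K\end{pmatrix}.
$$

This is a graph, and $\|G_K-B\oplus(J_K/K)\|\le\sqrt{m/K}+m/K$, which tends to $0$.

**Lemma 5.2.** *Fix an $m\times m$ core $C$ and $\delta\in(0,1)$. Let $A$ be a graph on $n=m+K$ vertices with $\|A-C\oplus(J_K/K)\|\le\gamma$. Then, up to errors of at most $2\gamma+o(1)$ as $K\to\infty$,*

$$
\mathrm{Val}_A(\delta)=\max(\|C\|,\delta),\quad 1-\Phi_A(\delta)=\max(\operatorname{den}C,\delta),\quad \lambda_2(A)=\|C\|,\quad 1-\Psi_A=\operatorname{den}C .
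$$

*Proof.* The first two quantities are maxima of Rayleigh quotients, so replacing $A$ by the direct sum changes them by at most $\gamma$. For the direct sum, each maximum is attained within one block. The whole core is a feasible support when $K$ is large, and the clique contributes $\delta+o(1)$. The third claim is Weyl's inequality.

For the last claim, write

$$1-\Psi_A=\max_{0<|S|\le n/2}\frac{\mathbf 1_S^\top(A-J_n/n)\mathbf 1_S}{|S|(1-|S|/n)} .$$

The matrix $A-J_n/n$ is within $\gamma+o(1)$ of $C\oplus0$, so substituting the latter costs at most $2\gamma+o(1)$. The numerator is then at most $\min(|S|,m)\operatorname{den}C$, and the quotient is at most $\operatorname{den}C/(1-m/n)$. A densest subset of the core has quotient at least $\operatorname{den}C$. ∎

#### Construction of the cores

Fix $N\ge2$ and $\rho\in(0,1)$. Let $\beta=\rho/(N-1)$, let $w$ solve (3), and put $v=2w$. Assume for now that $e^{2v}$ is rational, which holds for a dense set of $\rho$. Define

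$$a(d)=\begin{cases}\beta\,(1-|d|/N)&\text{if }0<|d|<N,\\0&\text{otherwise,}\end{cases}\qquad\qquad P(d)=a(d)e^{vd}.$$

The Fejér identity $\sum_{|d|<N}(1-|d|/N)e^{vd}=\sinh^2Nw/(N\sinh^2w)$ and (3) show that $P$ is a probability distribution on $\mathbb Z$.

Take disjoint *levels* $V_1,\dots,V_M$, with integer sizes $n_j$ proportional to $e^{2vj}$. For $p\in V_j$ and $q\in V_l$, put

$$B_{pq}=\frac{a(l-j)}{\sqrt{n_jn_l}} .$$

A vertex of $V_j$ sends total weight $P(d)$ to $V_{j+d}$ whenever that level exists. So $B$ is a core.

**Proposition 5.3.** *We have $\lambda_{\min}(B)\ge-\beta$, and $\|B\|\to\rho$ as $M\to\infty$.*

*Proof.* On the orthonormal vectors $\mathbf 1_{V_j}/\sqrt{n_j}$, the matrix $B$ acts as the Toeplitz matrix $T=(a(l-j))_{j,l}$. It vanishes on their orthogonal complement. The matrix $T+\beta I$ is $\beta/N$ times the Gram matrix of the indicators of the intervals $\{j,\dots,j+N-1\}$, so it is PSD. All row sums of $T$ are at most $\sum_da(d)=(N-1)\beta=\rho$, and all but at most $2N$ of them equal $\rho$. Hence $(1-2N/M)\rho\le\|B\|\le\rho$. ∎

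**Proposition 5.4.** *Let $Z_k$ be a sum of $k\ge0$ independent steps with law $P$. Then*

$$\operatorname{den}(B^k)\le\Pr[Z_k=0]+2\Pr[Z_k<0].$$

*In particular, $\operatorname{den}B\le1-F_N(\rho)$.*

*Proof.* In $\mathbf 1_S^\top B^k\mathbf 1_S$, charge every pair of vertices on different levels to the vertex on the higher level. A vertex of $S$ is then charged at most its weight to its own level, plus twice its weight to lower levels. Under $B^k$, the weight from a vertex of $V_j$ to $V_{j+d}$ is at most $\Pr[Z_k=d]$. This proves the first claim.

For $k=1$ we obtain

$$
1-\operatorname{den}B\ \ge\ \sum_{d\ge1}\big(P(d)-P(-d)\big)=\frac{2\beta}N\sum_{d=1}^{N-1}(N-d)\sinh2wd=\beta\,\frac{\sinh2Nw-N\sinh2w}{2N\sinh^2w}.
$$

By (3), the last expression equals $(1+\beta)\coth Nw-\beta\coth w=F_N(\rho)$. ∎

By continuity, for every $\rho\in(0,1)$ and $\gamma>0$ there is thus a core with

$$
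\big|\,\|B\|-\rho\,\big|\le\gamma,\qquad\lambda_{\min}(B)\ge-\beta-\gamma,\qquad\operatorname{den}B\le1-F_N(\rho)+\gamma. \tag{7}
$$

#### Proof of Theorem 5.1

**Part (i).** Take a core as in (7), and let $K$ be large. By Lemma 5.2 and Weyl's inequality, $G_K$ has Sparse PCA value at least $\rho-2\gamma$, least eigenvalue at least $-\beta-2\gamma$, and expansion profile at least $F_N(\rho)-2\gamma$. We may assume $\varepsilon<1$. For sufficiently small $\gamma$, the graph $(1-\frac\varepsilon2)G_K+\frac\varepsilon2I$ meets all three requirements.

**Part (ii).** Choose $N$ so large that $\beta\le\gamma$, and take $B$ as in (7). Let $C=B\oplus(1-\varphi)$ be the core with one extra vertex, carrying a loop of weight $1-\varphi$.

Since $1-\varphi\le\rho$, the norm $\|C\|$ is within $\gamma$ of $\rho$. By (4) we have $\operatorname{den}B\le1-\varphi+\gamma$, so $\operatorname{den}C$ is within $\gamma$ of $1-\varphi$. Complete $C$ to a graph $G_K$. For large $K$, Lemma 5.2 puts its four parameters within $2\gamma$ of their targets, and $\lambda_{\min}(G_K)\ge-3\gamma$. The graph $(G_K+3\gamma I)/(1+3\gamma)$ is PSD, and its parameters are within $O(\gamma)$ of the targets.

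**Part (iii).** Use the core with $N=2$ and a small $v$ such that $e^{2v}$ is rational. Its parameter is $\rho=1/\cosh v$, and $P(\pm1)=e^{\pm v}/(2\cosh v)$. Put $t=s/(1-1/\cosh v)$, so that $t\sim2s/v^2$ as $v\to0$. We let $K\to\infty$ first, then $M\to\infty$, and then $v\to0$. By Lemma 5.2 and Proposition 5.3, both $t(1-\mathrm{Val}_{G_K}(\delta))$ and $t(1-\lambda_2(G_K))$ tend to $s$.

The matrix $C=e^{-t(I-B)}=\sum_ke^{-t}t^kB^k/k!$ is a core. Proposition 5.4 gives $\operatorname{den}C\le2\Pr[Z\le0]$, where $Z$ is the difference of independent Poisson variables with means $tP(1)$ and $tP(-1)$. The variable $Z$ has mean $t\tanh v$ and variance $t$. So $Z/\sqrt t$ converges in law to a normal variable with mean $\sqrt{2s}$ and variance $1$, and

$$2\Pr[Z\le0]\to1-\operatorname{erf}\sqrt s .$$

As $K\to\infty$, the heat kernel of $G_K$ is within $o(1)$ of $C\oplus e^{-t(I-J_K/K)}$. It is therefore within $e^{-t}+o(1)$ of $C\oplus(J_K/K)$. Since $t\to\infty$, Lemma 5.2 gives the claimed bounds on $\Phi_{A_t}(\delta)$ and $\Psi_{A_t}$. ∎

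## 6 Normalized cuts without positivity

Theorem 2.1 gives $1-\lambda_2\ge\frac34\Psi^2$ for PSD graphs, while the constant in [11] for general graphs is $\frac14$. To see how much of this gain is due to positivity, we determine the optimal general constant.

**Theorem 6.1.** *Every graph satisfies $1-\lambda_2(G)\ge\frac12\Psi_G^2$, and the constant $\frac12$ is optimal.*

*Proof.* Let $x\perp\mathbf 1$ be an eigenvector for $\lambda_2$, and let $X,Y,Z$ be its values at three independent uniform vertices. Put

$$h(\theta)=\mathbb E|\theta-X|,\qquad\mu(\theta)=\Pr[X>\theta],\qquad\sigma^2=\operatorname{Var}X,\qquad\omega^2=\mathbb E\,h(X)^2=\mathbb E|X-Y||X-Z| .$$

Let $a,b$ be the two consecutive gaps between $X,Y,Z$ in sorted order. Averaging over the orderings gives

$$\sigma^2=\tfrac13\mathbb E(a^2+ab+b^2),\qquad\omega^2=\tfrac13\mathbb E(a^2+3ab+b^2),$$

and

$$
\int h\,\mu(1-\mu)\,d\theta=\tfrac12\,\mathbb E\Big|\int_Y^Z|\theta-X|\,d\theta\Big|=\tfrac16\,\mathbb E(a+b)^2=\frac{\sigma^2+\omega^2}4\ge\frac{\sigma\omega}2 .
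$$

Now draw an ordered pair $(p,q)$ with probability $G_{pq}/n$. For every $\theta$ we have $\Psi_G\,\mu(1-\mu)\le\Pr[x_q\le\theta<x_p]$. Multiply by $h$ and integrate. The convexity of $h$ and Cauchy–Schwarz give

$$
\Psi_G\,\frac{\sigma\omega}2\le\frac12\,\mathbb E\Big|\int_{x_q}^{x_p}h\,d\theta\Big|\le\frac12\,\mathbb E\Big[|x_p-x_q|\,\frac{h(x_p)+h(x_q)}2\Big]\le\frac{\sigma\omega}2\sqrt{2(1-\lambda_2)} .
$$

Since $\sigma\omega>0$, the inequality follows. A single edge attains equality. The graphs of Section 5 with $N=2$ and $\rho\to1$ show that the constant also cannot be improved for small spectral gaps. ∎
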